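\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Directional Markov blankets without faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Among the minimal sets of variables that make $B$ and $D$ conditionally independent, the directional Markov blanket is the one that lies closest to $B$.
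It is known to exist, and to have a closed formula, when the independences are exactly the separations of a graph, as happens when all the factors of a graphical model are generic.
We prove that existence, uniqueness and a closed formula hold under a local hypothesis.
In undirected models and in linear Gaussian models, cyclic or not, only the factors that involve $B$ need to be generic.
The other factors are arbitrary, and the independences need not be those of any graph.
Directed models with finite state spaces require one more condition, and we show in which sense it is necessary.
These results contain the theorem of Cohen and Parmentier, and extend to hidden variables.
For Gaussian models we also prove a version for approximate separators, with a bound that does not depend on the number of variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $B$ and $D$ be two sets of variables, and call $S$ a separator if $B$ and $D$ are independent given $S$.
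The \emph{Markov blanket of $B$ in the direction of $D$}, written $\mb(B\to D)$, is the minimal separator $M$ such that
\[
D\perp M\setminus S \mid S \qquad\text{for every separator } S.
\]
In words, whatever screens $D$ from $B$ also screens it from $M$.
\citet[Theorem~2]{CP} proved that this set exists and is unique when $\perp$ is separation in an undirected graph or d-separation in an acyclic directed graph.
They obtain it in two steps: take the boundary of $B$, then keep the part of this boundary on which $D$ depends.

Their theorem describes the separators of a given distribution when that distribution is \emph{faithful}, that is, when it has no independence besides those of the graph.
This is a hypothesis on the whole model.
A cancellation or a context-specific mechanism, however far from $B$, can create separators that the graph does not show.

In this paper, \emph{we prove that the directional Markov blanket exists as soon as the model is generic near $B$, whatever happens elsewhere.}
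Theorem~\ref{theo:main} gives existence, uniqueness and a two-step formula in undirected, directed and Gaussian models.
The graphical theorem is the case where every factor is generic.
Proposition~\ref{prop:sharp} determines exactly which sets of generic factors around $B$ suffice in directed models.
Theorem~\ref{theo:stab} shows that, in Gaussian models, a set that almost screens $D$ from $B$ almost screens it from each vertex of the blanket.

In the two examples below (Figure~\ref{fig:ex}), $X_u$, $X_v$ and the noises $\varepsilon$ are independent standard Gaussian variables, $B=\{b\}$ and $D=\{d\}$.

\begin{ex}\label{ex:one} \emph{A blanket that no graph explains.}
Let
\begin{align*}
X_b&=\theta_1X_u+\theta_2X_v+\varepsilon_b, & X_s&=X_u+X_v+\varepsilon_s,\\
X_d&=X_s+X_t+\varepsilon_d, & X_t&=X_u-X_v+\varepsilon_t .
\end{align*}
The two effects of $v$ on $d$ cancel.
For almost every $\theta$, the minimal separators are $\{u\}$ and $\{s,t\}$.
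Theorem~\ref{theo:main} gives $\mb(B\to D)=\{u\}$, whereas d-separation gives $\{u,v\}$.
The graphical proof rests on the fact that a separator remains one when ancestors of $B\cup D$ are added to it.
This fails here, since $\{u,s\}$ is not a separator.
Moreover $\mb(D\to B)$ does not exist, because $b\not\perp u\mid\{s,t\}$ and $b\not\perp\{s,t\}\mid u$.
Hence no undirected or acyclic directed graph has these independences.
\end{ex}

\begin{ex}\label{ex:two} \emph{Some genericity is needed.}
Let
\[
X_b=X_u+X_v+\varepsilon_b,\qquad X_s=X_u+\varepsilon_s,\qquad X_d=2X_u-X_v+X_s+\varepsilon_d .
\]
The covariance of $X_b$ and $X_d$ given $\emptyset$, $\{u\}$, $\{v\}$, $\{s\}$ and $\{u,v\}$ is respectively $2$, $-1$, $3$, $0$ and $0$.
The minimal separators are thus $\{s\}$ and $\{u,v\}$.
As $d\not\perp s\mid\{u,v\}$ and $d\not\perp v\mid s$, there is no directional Markov blanket.
By Theorem~\ref{theo:main}, almost every change of the two coefficients in the equation of $X_b$ restores it.
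\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={draw,circle,inner sep=0pt,minimum size=6mm}]
\node (b) at (0,0) {$b$}; \node (u) at (1.1,.6) {$u$}; \node (v) at (1.1,-.6) {$v$};
\node (s) at (2.4,.6) {$s$}; \node (t) at (2.4,-.6) {$t$}; \node (d) at (3.5,0) {$d$};
\foreach \x/\y in {u/b,v/b,u/s,u/t,v/s,v/t,s/d,t/d} \draw[->] (\x)--(\y);
\begin{scope}[xshift=5cm]
\node (b) at (0,0) {$b$}; \node (u) at (1.1,.6) {$u$}; \node (v) at (1.1,-.6) {$v$};
\node (s) at (2.6,.6) {$s$}; \node (d) at (2.6,-.6) {$d$};
\foreach \x/\y in {u/b,v/b,u/s,u/d,v/d,s/d} \draw[->] (\x)--(\y);
\end{scope}
\begin{scope}[xshift=9.2cm]
\node (b) at (0,.6) {$b$}; \node (c) at (1.2,.6) {$c$}; \node (w) at (1.2,-.6) {$w$};
\node (s) at (2.5,.6) {$s$}; \node (d) at (2.5,-.6) {$d$};
\foreach \x/\y in {b/c,w/c,c/s,s/d,w/d} \draw[->] (\x)--(\y);
\end{scope}
\end{tikzpicture}
\caption{From left to right: Example~\ref{ex:one}, Example~\ref{ex:two}, and the proof of Proposition~\ref{prop:sharp}.}
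\label{fig:ex}
\end{figure}

Section~\ref{sec:prelim} defines the models and reviews the literature.
Section~\ref{sec:main} deals with existence, and Section~\ref{sec:stab} with approximate separators.

\section{Preliminaries on partially generic models}
\label{sec:prelim}

\subsection{Graphs and models}

Let $V$ be a finite set of vertices, with one random variable $X_v$ for each $v\in V$.
In a directed graph, paths follow the direction of the arcs and may consist of a single vertex.
We write $\pa(C)$ and $\ch(C)$ for the parents and children of the vertices of $C$, and $\an(C)$ for the vertices from which a path leads to $C$.
In particular $C\subseteq\an(C)$.

A \emph{model} is a family $(\bbP_\theta)_{\theta\in\Theta}$ of distributions of $X_V$ with positive densities, where $\Theta$ is a non-empty open subset of a Euclidean space.
For disjoint sets $C$, $C'$ and $Z$, we write $C\perp C'\mid Z$ if $X_C$ and $X_{C'}$ are independent given $X_Z$ under every $\bbP_\theta$.
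This relation satisfies the graphoid axioms of symmetry, decomposition, weak union, contraction and intersection \citep{Pearl}.

In the three classes below, each density is a product of \emph{free} factors, parametrized by $\theta$, and \emph{fixed} factors, which are arbitrary and do not depend on $\theta$.
Each conditional independence amounts to the vanishing of finitely many polynomials in $\theta$.
Consequently, \emph{for almost every $\theta$, the independences of the single distribution $\bbP_\theta$ are exactly those of the model.}
Every statement on $\perp$ is therefore also a statement on almost every $\bbP_\theta$.

\subsection{Undirected models}

Each $X_v$ takes values in a finite set $\calX_v$ with at least two elements, two of which are named $0$ and $1$.
An \emph{undirected model} is given by a fixed positive function $q$ and a collection $\mathcal K$ of subsets of $V$.
It consists of the distributions
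\[
\bbP_\theta(x_V)\propto q(x_V)\prod_{K\in\mathcal K}\psi_K(x_K),
\]
where $\theta=(\psi_K)_{K\in\mathcal K}$ ranges over all positive potentials.

\subsection{Directed models}

The state spaces are as above.
A \emph{directed model} is given by an acyclic directed graph on $V$, a set $F\subseteq V$ of free vertices, and a fixed positive kernel $p_v$ for each $v\notin F$.
It consists of the distributions
\[
\bbP_\theta(x_V)=\prod_{v\in V}p_v(x_v\mid x_{\pa(v)}),
\]
where $\theta=(p_v)_{v\in F}$ ranges over all positive kernels.

\subsection{Gaussian models}

A real matrix $A$ of full column rank, with columns indexed by $V$ and rows $a_f^\top$, defines a Gaussian vector $X$ with density proportional to
\[
\exp\big(-\tfrac12\|Ax\|^2\big)=\prod_f\exp\big(-\tfrac12(a_f^\top x)^2\big).
\]
In a \emph{Gaussian model}, each row $f$ vanishes outside a given \emph{scope} $V_f\subseteq V$.
A fixed row is constant.
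In a free row, one entry of the scope, the \emph{pivot}, is a non-zero constant, and each other entry of the scope is its own coordinate of $\theta$.
The matrix has full column rank for all $\theta\in\Theta$.

The main example is a linear structural equation model $X=\Lambda X+\varepsilon$ with $\mathrm{Id}-\Lambda$ invertible, possibly cyclic.
Row $v$ of $A$ is row $v$ of $\mathrm{Id}-\Lambda$ divided by the standard deviation of $\varepsilon_v$, and its pivot is $v$.
Freeing this row frees the coefficients of the arcs into $v$, but not the noise variance.
Correlations among the noises of the fixed equations only change the fixed rows.

The \emph{activity} of row $f$ on a set $Z\subseteq V$ is
\begin{equation}\label{eq:kappa}
\kappa_f(Z)=1-\Var(a_f^\top X\mid X_Z)=\min\big\{\|Az-e_f\|^2 : z\in\bbR^V,\ z_Z=0\big\}.
\end{equation}
Here and below, $e_f$ and $e_v$ are canonical basis vectors.
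The second equality holds because $\Cov(AX\mid X_Z)$ is the orthogonal projector onto the span of the columns of $A$ outside $Z$.
Thus $\kappa_f(Z)$ lies in $[0,1]$, is non-decreasing in $Z$, and is a rational function of $\theta$.
Row $f$ is \emph{barren} for $Z$ if $\kappa_f(Z)=0$ for all $\theta$.
Otherwise it is \emph{active} for $Z$, and $\kappa_f(Z)>0$ on a dense subset of $\Theta$.
In a structural equation model with independent noises, row $v$ is barren for $Z$ when $\varepsilon_v$ has no total effect on $X_Z$, whether for lack of a path or by cancellation.

\subsection{Markov blankets and separators}

From now on, $B$, $D$ and the evidence set $E$ are disjoint, $B$ and $D$ are non-empty, and
\[
Y=B\cup D\cup E .
\]
A \emph{separator} is a set $S\subseteq V\setminus Y$ such that $B\perp D\mid S\cup E$.
It is \emph{minimal} if none of its strict subsets is a separator.
For $C$ disjoint from $D\cup E$, the \emph{Markov blanket of $D$ in $C$} is
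\[
\mb_C(D\mid E)=\big\{v\in C : v\not\perp D\mid (C\setminus\{v\})\cup E\big\}.
\]
By weak union and intersection, for every $M\subseteq C$,
\begin{equation}\label{eq:mbC}
D\perp C\setminus M\mid M\cup E \iff \mb_C(D\mid E)\subseteq M .
\end{equation}
Following \citet{CP}, a \emph{directional Markov blanket} $\mb(B\to D\mid E)$ is a minimal separator $M$ such that
\begin{equation}\label{eq:nearest}
D\perp M\setminus S\mid S\cup E\qquad\text{for every separator } S.
\end{equation}

\subsection{Literature review}

\citet{TPP} find minimal d-separators through the moral graph of \citet{LDLL}.
Besides \citet{CP}, nearest separators were studied by \citet{ZTL}, and \citet{ZL} compute minimal separators in linear time, also in ancestral graphs.
\citet{SSR} allow hidden variables, and use a lattice of minimal cuts to obtain an optimal minimal adjustment set.
\citet{Xiang} describes Markov and stable blankets in graphs with hidden variables and cycles.
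All these results concern the separations of a graph.

The equivalence~\eqref{eq:mbC} needs no graph \citep{Pearl}.
\citet{LWR} and \citet{GLZ} apply it to two targets in succession in order to select covariates.
For positive distributions the resulting set is valid, but the minimality theorem of \citet{GLZ} assumes faithfulness.
Example~\ref{ex:two} shows that the graphoid axioms cannot give~\eqref{eq:nearest}.
\citet{LKP} weaken faithfulness for the discovery of the usual Markov blanket.
We know of no earlier theorem giving~\eqref{eq:nearest} under a local hypothesis.

The polynomial argument for genericity is that of \citet{SGS} and \citet{Meek}, who let all the parameters vary; see \citet{BFM} for extensions.
\citet{URBY} show that the quantitative form of faithfulness is very restrictive in large graphs, which motivates Section~\ref{sec:stab}.
The random perturbations used there are in the spirit of smoothed analysis \citep{ST}.
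Barren rows are a numerical analogue of the barren vertices of \citet{Shachter}, and the construction in Section~\ref{sub:sharp} uses context-specific independence \citep{BFGK}.

\section{Directional Markov blanket in locally generic models}
\label{sec:main}

We first state the hypothesis, and define the set that plays the role of the boundary of $B$.

\begin{de}\label{de:local}
The \emph{frontier} $N$ of $(B,D,E)$, and \emph{local genericity} for $(B,D,E)$, are defined as follows.
\begin{enumerate}[label=(\alph*)]
\item In an undirected model, $N$ is the union of the sets $K\in\mathcal K$ that meet $B$, minus $B\cup E$.
The model is locally generic if $q$ does not depend on $x_B$.
\item In a Gaussian model, $N$ is the union of the scopes $V_f$ that meet $B$ and whose row is active for $Y$, minus $B\cup E$.
The model is locally generic if every row whose scope meets $B$ is free.
\item In a directed model, let $L=(B\cup\ch(B))\cap\an(Y)$ and $N=(L\cup\pa(L))\setminus(B\cup E)$.
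A vertex is \emph{anchored} if some path with all its vertices in $F$ leads from it to $Y$.
The model is locally generic if $B\cup\ch(B)\subseteq F$ and each vertex of $N\setminus L$ has an anchored child in $L$.
\end{enumerate}
\end{de}

\noindent None of these conditions restricts the values of the fixed factors.
In (c), it is enough to free $B$, its children, and one path to $Y$ from each child that has such a path.
The vertices of $B$ are anchored, so the last condition of (c) only concerns co-parents of $B$.

\begin{theo}\label{theo:main}
Consider an undirected, Gaussian or directed model that is locally generic for $(B,D,E)$, and let $N$ be the frontier.
There is a separator if and only if $N\cap D=\emptyset$.
In that case there is exactly one directional Markov blanket, namely
\[
\mb(B\to D\mid E)=\mb_N(D\mid E).
\]
\end{theo}

\noindent Once $N$ is known, the blanket is obtained from $|N|$ independence tests that involve only $N\cup D\cup E$.
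The frontier is read on the graph in cases (a) and (c).
In case (b), it is obtained by solving the least squares problem~\eqref{eq:kappa}, at a generic $\theta$, for each row that meets $B$.

\begin{rem}
Suppose that all the factors of a graphical model are free.
Then the model is locally generic, and $\perp$ is separation or d-separation \citep[Chapters~3 and~4]{KF}.
The frontier consists of the neighbors of $B$ outside $E$, in the graph or in the moral graph of $\an(Y)$.
In the notation of \citet{CP}, it is $\mb(B\mid E)$ or $\mb_{\an(Y)}(B\mid E)$, and Theorem~\ref{theo:main} reduces to their Theorem~2.
Their alternative description of the blanket $M$, namely $B\perp S\setminus M\mid M\cup E$ for all minimal separators $S$, does not extend: it fails in Example~\ref{ex:one}.
\end{rem}

Hidden variables are handled by absorbing into $B$ those that appear on its frontier.

\begin{coro}\label{coro:hidden}
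Let $H\subseteq V\setminus Y$, and allow only separators disjoint from $H$.
Let $B_0=B$ and $B_{i+1}=B_i\cup(N_i\cap H)$, where $N_i$ is the frontier of $(B_i,D,E)$.
Let $\ell$ be the first index with $N_\ell\cap H=\emptyset$, and suppose that the model is locally generic for $(B_i,D,E)$ for all $i\le\ell$.
Then there is a separator if and only if $N_\ell\cap D=\emptyset$, and in that case $\mb_{N_\ell}(D\mid E)$ is the unique directional Markov blanket.
\end{coro}

In a linear Gaussian structural equation model, it suffices to free the equations of $B$ and of its children.
The next proposition shows that this is false with finite state spaces, and says exactly what is missing.
Let $G$ be an acyclic directed graph with given state spaces, and let $B$, $E$ and $F\supseteq B\cup\ch(B)$ be sets of its vertices.
An \emph{extension} is a directed model with free set $F$, on a graph obtained from $G$ by adding new vertices, and arcs that end at new vertices and do not start in $B$.
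All its fixed kernels may be chosen arbitrarily.

\begin{prop}\label{prop:sharp}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item In every extension, $\mb(B\to D\mid E)$ exists for every $D$ that admits a separator.
\item Every parent of $B\cup\ch(B)$ outside $B\cup\ch(B)\cup E$ has a child in $B\cup\ch(B)$ from which a path with all its vertices in $F$ leads to $B\cup E$.
\end{enumerate}
\end{prop}

We prove Theorem~\ref{theo:main} and Corollary~\ref{coro:hidden} in Section~\ref{sub:proof}, and Proposition~\ref{prop:sharp} in Section~\ref{sub:sharp}.

\subsection{Preliminary lemmas}

The first lemma isolates what has to be proved about the frontier.

\begin{lem}\label{lem:reduction}
The conclusion of Theorem~\ref{theo:main} holds for any $N\subseteq V\setminus(B\cup E)$ such that
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item if $N\cap D=\emptyset$, then $N$ is a separator;
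\item if $S$ is a separator, then $N\cap D=\emptyset$ and $B\cup(N\setminus S)\perp D\mid S\cup E$.
\end{enumerate}
\end{lem}

\begin{proof}
The criterion for the existence of a separator is immediate.
Suppose that $N\cap D=\emptyset$, and let $M=\mb_N(D\mid E)$.
A set $S\subseteq N$ is a separator if and only if $D\perp N\setminus S\mid S\cup E$: one direction is (F2), and the other follows from (F1) by contraction.
By~\eqref{eq:mbC}, the separators inside $N$ are thus the supersets of $M$.
Hence $M$ is a minimal separator, and it satisfies~\eqref{eq:nearest} by (F2).

Let $M'$ be another directional Markov blanket.
We have $D\perp M\setminus M'\mid M'\cup E$ and $D\perp M'\setminus M\mid M\cup E$.
Intersection gives $D\perp M\setminus M'\mid(M\cap M')\cup E$.
By contraction, $M\cap M'$ is a separator, and minimality gives $M=M'$.
\end{proof}

The second lemma describes how a Gaussian conditional covariance reacts to a change in one row.
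Fix a matrix $A$, a row $a=a_f$, and a set $Z\subseteq V$.
On $\bbR^V$, consider the positive semidefinite form and the seminorm
\[
\ip{\beta}{\delta}=\Cov(\beta^\top X,\delta^\top X\mid X_Z),\qquad |\beta|=\ip{\beta}{\beta}^{1/2},
\]
and let $k=\kappa_f(Z)=1-|a|^2$.
We write $\ip{\cdot}{\cdot}_\xi$ for the form obtained when $a$ is replaced by $a+\xi$.

\begin{lem}\label{lem:update}
Suppose that the modified matrix has full column rank.
Then, for all $\beta,\delta\in\bbR^V$,
\begin{equation}\label{eq:update}
\Delta(\xi)\,\ip{\beta}{\delta}_\xi=\Delta(\xi)\,\ip{\beta}{\delta}-\big(1+\ip{a}{\xi}\big)\lambda(\xi)+\mu(\xi),
\end{equation}
where $\Delta(\xi)=(1+\ip{a}{\xi})^2+k|\xi|^2$ and
\[
\lambda(\xi)=\ip{a}{\beta}\ip{\xi}{\delta}+\ip{\xi}{\beta}\ip{a}{\delta},\qquad
\mu(\xi)=|\xi|^2\ip{a}{\beta}\ip{a}{\delta}-k\ip{\xi}{\beta}\ip{\xi}{\delta}.
\]
\end{lem}

\begin{proof}
Restrict all vectors and matrices to the coordinates outside $Z$.
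The conditional covariance is then $\Sigma=(A^\top A)^{-1}$.
The modification adds $UCU^\top$ to $A^\top A$, where $U=(a\ \ \xi)$ and $C=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$.
The matrix
\[
\Gamma=C^{-1}+U^\top\Sigma U=\begin{pmatrix}-k&1+\ip{a}{\xi}\\1+\ip{a}{\xi}&|\xi|^2\end{pmatrix}
\]
has determinant $-\Delta(\xi)$, and is invertible because $A^\top A+UCU^\top$ is.
By the Woodbury identity, the new covariance is $\Sigma-\Sigma U\Gamma^{-1}U^\top\Sigma$.
Expanding this expression gives~\eqref{eq:update}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}
\label{sub:proof}

We check (F1) and (F2) in each class of models.
In the proofs of (F2), $S$ is a separator and $Z=S\cup E$.

With finite state spaces, we fix a value $x_Z$.
For each $x_B$, let $W(x_B)\in\bbR^{\calX_D}$ be the vector whose entry $x_D$ is the product of all the factors, summed over the variables outside $B\cup D\cup Z$.
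As $S$ is a separator, the vectors $W(\mathbf 0)$ and $W(\mathbf 1)$ are linearly dependent for every choice of the free factors.
By continuity, this remains true when the free factors are allowed to vanish.

\begin{proof}[Proof of Theorem~\ref{theo:main} in undirected models]
The factors that involve $B$ depend only on $x_{B\cup N\cup E}$, which gives (F1).

For (F2), fix $\theta$ and let $U=N\setminus S$.
Let $Q(x_{V\setminus B})$ be the product of $q$ and of the potentials of $\theta$ that avoid $B$.
For $u\in\calX_U$, let $R(u)\in\bbR^{\calX_D}$ have as entry $x_D$ the sum of $Q$ over the configurations that agree with $u$, $x_D$ and $x_Z$.
Each $R(u)$ is non-zero, and $\pi=\sum_uR(u)$ has positive entries.

Fix $u$.
For each $K$ that meets $B$, choose $\psi_K=0$ when $x_{K\cap B}=\mathbf 1$ and $x_{K\cap U}\ne u_{K\cap U}$, and $\psi_K=1$ otherwise.
Then $W(\mathbf 1)=R(u)$ and $W(\mathbf 0)=\pi$.
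Hence $R(u)$ is a positive multiple of $\pi$.
This forces $U\cap D=\emptyset$, since $R(u)$ would otherwise have a zero entry, and therefore $N\cap D=\emptyset$.
Finally, the vector $x_D\mapsto\bbP_\theta(x_B,u,x_D,x_Z)$ is a multiple of $R(u)$, hence of $\pi$, for all $x_B$ and $u$.
Thus $B\cup U\perp D\mid Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main} in Gaussian models]
Among the rows whose scope meets $B$, let $\mathcal F$ be the set of those that are active for $Y$, and $\mathcal G$ the set of those that are barren for $Y$.

We start with (F1).
For $g\in\mathcal G$, the vector $z^g=(A^\top A)^{-1}A^\top e_g$ is a smooth function of $\theta$.
By~\eqref{eq:kappa}, it satisfies $Az^g=e_g$ and $z^g_Y=0$.
We claim that $z^g$ also vanishes on $V_f$ for every $f\in\mathcal F$.
Let $w\in V_f$ be different from the pivot.
Differentiating with respect to the entry $(f,w)$ gives
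\[
A\,\partial z^g=-z^g_w\,e_f,\qquad(\partial z^g)_Y=0 .
\]
Wherever $\kappa_f(Y)>0$, this implies $z^g_w=0$ by~\eqref{eq:kappa}.
By density, $z^g_w=0$ for all $\theta$.
The equation $a_f^\top z^g=0$ then shows that $z^g$ vanishes at the pivot too, which proves the claim.

The density of $X_{Y\cup N}$ is proportional to $\exp(-\frac12\min\|Ax\|^2)$, the minimum being over the coordinates outside $Y\cup N$.
Replacing $x$ by $x-\sum_{g\in\mathcal G}(a_g^\top x)z^g$ does not change $x_{Y\cup N}$, cancels the entries of $Ax$ indexed by $\mathcal G$, and preserves the other entries.
Therefore
\[
\min\|Ax\|^2=\sum_{f\in\mathcal F}(a_f^\top x)^2+\min\sum_{f:\,V_f\cap B=\emptyset}(a_f^\top x)^2 .
\]
The first term depends only on $x_{B\cup N\cup E}$, and the second does not depend on $x_B$.
This gives (F1).

We turn to (F2).
Fix $f\in\mathcal F$, a vertex $b\in V_f\cap B$, and $\theta$ such that $\kappa_f(Y)>0$.
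We use the notation of Lemma~\ref{lem:update}.
Let $\Xi$ be the space of vectors supported on $V_f$ minus the pivot.
Then $\bbR a+\Xi$ is the space of all vectors supported on $V_f$.
It contains $e_b$, and $|e_b|>0$, so that
\begin{equation}\label{eq:star}
\ip{a}{e_b}=0\quad\text{implies}\quad\ip{\xi}{e_b}\neq0\ \text{ for some }\xi\in\Xi .
\end{equation}
Fix $\delta=e_d$ with $d\in D$.
For $\beta=e_{b'}$ with $b'\in B$, we have $\ip{\beta}{\delta}_\xi=0$ for all small $\xi\in\Xi$.
Separating the terms of degree one and two in~\eqref{eq:update} shows that $\lambda$ and $\mu$ vanish on $\Xi$, for each such $\beta$.

We first prove that $\ip{a}{\delta}=0$.
Suppose not, and take $\beta=e_b$.
Then $\lambda=0$ and~\eqref{eq:star} give $\ip{a}{\beta}\ne0$.
For $\xi\in\Xi$,
\[
0=\ip{a}{\beta}\mu(\xi)+k\ip{\xi}{\beta}\lambda(\xi)=\ip{a}{\delta}\big(|\xi|^2\ip{a}{\beta}^2+k\ip{\xi}{\beta}^2\big).
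\]
As $k\geq0$, we obtain $|\xi|=0$ on $\Xi$.
Write $e_b=ta+\xi$ with $\xi\in\Xi$.
Then $t\ne0$, and $\ip{e_b}{\delta}=t\ip{a}{\delta}\neq0$, which contradicts $B\perp D\mid Z$.

We now prove that $\ip{\cdot}{\delta}$ vanishes on $\Xi$.
Suppose not.
Then $\lambda=0$ gives $\ip{a}{e_{b'}}=0$ for all $b'\in B$.
For $\beta=e_b$, we have $\mu(\xi)=-k\ip{\xi}{e_b}\ip{\xi}{\delta}$.
Both linear forms are non-zero on $\Xi$, the first by~\eqref{eq:star}, and hence $k=0$.
Given $X_Z$, the variable $a^\top X$ thus has variance $1$ and is uncorrelated with $X_B$.
It is also uncorrelated with $X_D$, by the previous paragraph applied to each vertex of $D$.
This gives $\kappa_f(B\cup D\cup Z)=0$, which contradicts $\kappa_f(Y)>0$.

We have shown that $\Cov(X_w,X_d\mid X_Z)=0$ for all $w\in V_f$ and $d\in D$.
In particular $V_f\cap D=\emptyset$.
By density, these covariances vanish for all $\theta$.
As this holds for every $f\in\mathcal F$ and the distributions are Gaussian, (F2) follows.
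\end{proof}

In directed models, normalization prevents the kernel of a child of $B$ from selecting a value of its parents, as a potential would.
We use the free paths to carry this selection to an observed vertex.

\begin{proof}[Proof of Theorem~\ref{theo:main} in directed models]
The marginal distribution of $X_{\an(Y)}$ is the product of the kernels of $\an(Y)$.
Those that involve $B$ are the kernels of $L$, and they depend only on $x_{B\cup N\cup E}$.
This gives (F1).

For (F2), fix $\theta$.
For each anchored vertex of $L$, choose a path in $F$ from it to $Y$, and stop this path at its first vertex in $B\cup D\cup Z$.
Let $T_0$ be the set of vertices of the stopped paths, and let
\[
T=L\cup T_0,\qquad I=T\setminus(B\cup Z),\qquad U=(T\cup\pa(T))\setminus(B\cup Z),\qquad J=\ch(B)\setminus L .
\]
The sets $T$ and $J$ lie in $F$.
They are disjoint, because $T\subseteq\an(Y)$ and $J\cap\an(Y)=\emptyset$.
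By construction, $N\setminus S\subseteq U$, and each vertex of $I$ is reached by a path that starts in $B$ and then stays in $I$.
A vertex of $U\setminus I$ is a parent of $T_0$ or lies in $N\setminus L$, so local genericity gives
\begin{equation}\label{eq:cover}
U\subseteq I\cup\pa(T_0).
\end{equation}

A \emph{setting} $j$ is a choice of positive kernels for the vertices of $J$ that do not depend on $x_B$.
Let $Q_j$ be the product of these kernels and of the kernels of $\bbP_\theta$ outside $T\cup J$.
It is a positive function of $x_{V\setminus B}$.
For $u\in\calX_U$, let $R_j(u)\in\bbR^{\calX_D}$ have as entry $x_D$ the sum of $Q_j$ over the configurations that agree with $u$, $x_D$ and $x_Z$.
For $i\in\calX_I$, let $R_j[i]=\sum_{u:\,u_I=i}R_j(u)$.
All these vectors are non-negative and non-zero.
In the two steps below, we modify only the kernels of $T\cup J$.

\smallskip\noindent\emph{Step 1: all the vectors $R_j[i]$ are proportional.}
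Let $b,v_1,\dots,v_r$ be a path with $b\in B$, $v_1,\dots,v_r\in I$ and $r\ge0$.
Let $i$ and $i'$ differ exactly on $v_1,\dots,v_r$, and let $j$ and $j'$ be two settings.
Give uniform kernels to $T\setminus I$, and let each vertex of $I$ outside the path be constant, with its value in $i$.
Let $v_1$ take its value in $i$ if $x_b=0$, and its value in $i'$ otherwise.
Let $v_{l+1}$ take its value in $i$ if $v_l$ does, and its value in $i'$ otherwise.
Let each vertex of $J$ follow $j$ if its parents in $B$ are all $0$, and $j'$ otherwise.
Then $W(\mathbf 0)$ and $W(\mathbf 1)$ are positive multiples of $R_j[i]$ and $R_{j'}[i']$, which are therefore proportional.

The case $r=0$ shows that the direction of $R_j[i]$ does not depend on $j$.
It is also preserved when a single coordinate $v$ of $i$ changes.
This follows by induction on the length of a shortest path $b,v_1,\dots,v_r=v$ as above: change $v_1,\dots,v_r$ together, then restore $v_1,\dots,v_{r-1}$ one at a time.
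Hence all the $R_j[i]$ are multiples of one vector $\pi$.
Its entries are positive, like those of $\sum_iR_j[i]$.
If $I$ met $D$, then $R_j[i]$ would have a zero entry.
Thus $I\cap D=\emptyset$, and every stopped path ends in $B\cup Z$.

\smallskip\noindent\emph{Step 2: every $R_j(u)$ is a multiple of $\pi$.}
Let $x^*$ be the configuration $(\mathbf 1,u,x_Z)$ of $B\cup U\cup Z$.
Call a vertex of $T$ \emph{triggered} when all its parents agree with $x^*$.
Let $J$ follow $j$.
For $0<\eta<1$, choose the following kernels on $T$.
\begin{itemize}
\item A vertex $v\in I\setminus T_0$ is constant, equal to $x^*_v$.
\item A vertex $v\in I\cap T_0$ equals $x^*_v$ if it is triggered, and a fixed different value otherwise.
\item A vertex of $B$ equals $1$ with probability $\eta$ if it is triggered, and equals $0$ in all other cases.
\item A vertex $v\in T\cap Z$ equals $x^*_v$ with probability $1$ if it is triggered, and with probability $\eta$ otherwise.
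\end{itemize}
Only the configurations in which the vertices of $I$ obey their rules contribute to $W$.

Consider such a configuration with $x_B=\mathbf 1$.
As $\eta\to0$, the product of the kernels of $T$, divided by $\eta^{|B|}$, tends to $1$ if all the vertices of $T\setminus I$ are triggered, and to $0$ otherwise.
In the first case, the last vertex of each stopped path is triggered.
Its predecessor on the path, if any, then agrees with $x^*$ and lies in $I\cap T_0$, so it is triggered too.
Going backward, all of $T_0$ is triggered.
Hence $I$ agrees with $x^*$, and $x_U=u$ by~\eqref{eq:cover}.
Conversely, if $x_U=u$, all the rules are obeyed and all of $T$ is triggered.
Therefore $\eta^{-|B|}W(\mathbf 1)\to R_j(u)$.

Now let $x_B=\mathbf 0$.
No vertex of $L\setminus B$ is triggered, since each has a parent in $B$.
The stopped paths of positive length start in $L\setminus B$.
Going forward along them, we find that no vertex of $T\setminus B$ is triggered.
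Hence $x_I$ takes a single value $i^\circ$, and $\eta^{-|T\cap Z|}W(\mathbf 0)\to R_j[i^\circ]$.
The two limits are linearly dependent, which completes Step~2.

\smallskip
As $\pi$ has positive entries, Step~2 gives $U\cap D=\emptyset$, and hence $N\cap D=\emptyset$.
Let us return to $\bbP_\theta$.
Freezing $x_B$ in its kernels on $J$ gives a setting $j$, and its kernels on $T$ depend only on $x_{B\cup U\cup Z}$.
The vector $x_D\mapsto\bbP_\theta(x_B,u,x_D,x_Z)$ is therefore a multiple of $R_j(u)$, hence of $\pi$.
Thus $B\cup U\perp D\mid Z$, which gives (F2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:hidden}]
By (F2) and decomposition, a set disjoint from $H$ is a separator for $(B_i,D,E)$ if and only if it is one for $(B_{i+1},D,E)$.
Hence $B$ and $B_\ell$ have the same allowed separators.
As $N_\ell$ avoids $H$, Theorem~\ref{theo:main} applied to $B_\ell$ gives the existence criterion and the blanket.
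The uniqueness argument of Lemma~\ref{lem:reduction} applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{sub:sharp}

\begin{proof}
Assume (ii), and consider an extension and a set $D$.
A vertex of $N\setminus L$ is a parent of $L$ and lies in $\an(Y)$, so it is outside $B\cup\ch(B)\cup E$.
The child provided by (ii) is anchored and lies in $L$.
The model is thus locally generic, and Theorem~\ref{theo:main} gives (i).

Now let $w$ be a parent for which (ii) fails, and let $c$ be its first child in $B\cup\ch(B)$ in a topological order.
Then $c\notin B\cup E$, so $c$ has a parent $b\in B$.
Give uniform kernels to the vertices of $G$ outside $F$.
The distributions then factorize on the graph $G'$ that keeps only the arcs into $F$.
Let $C$ be the set $\an(B\cup E\cup\{c\})$ computed in $G'$, and let $S_0=C\setminus(B\cup E\cup\{c,w\})$.

A path of $G'$ that starts in $F$ stays in $F$.
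Hence no child of $w$ in $B\cup\ch(B)$ has a path to $B\cup E$ in $G'$.
It follows that $c$ has no child in $C$ in the graph $G'$.
By the choice of $c$, it is also the only child of $w$ in $C\cap(B\cup\ch(B))$.
The marginal distribution on $C\setminus\{c\}$ is therefore a product of kernels none of which involves both $w$ and a vertex of $B$.
We obtain
\begin{equation}\label{eq:Bw}
B\perp w\mid S_0\cup E .
\end{equation}

Let $\chi(x)=1$ if $x\ne0$, and $\chi(0)=0$.
Add a vertex $s$ with parent $c$, and a binary vertex $d$ with parents $s$ and $w$ (Figure~\ref{fig:ex}), with the positive kernels
\[
\begin{array}{c|ccc}
x_s&0&1&2\\\hline
p_s(x_s\mid x_c)&3/8-\chi(x_c)/4&1/8+\chi(x_c)/4&1/2\\
p_d(1\mid x_s,x_w)&1/4&3/4&1/4+\chi(x_w)/2
\end{array}
\]
and let $D=\{d\}$.
The set $S_1=\{c,w\}$ is a separator.
So is $S_2=S_0\cup\{s\}$.
Indeed, given $X_s=0$ or $X_s=1$, the variable $X_d$ is independent of the variables of $G$.
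The event $X_s=2$ is independent of these variables, and on this event $X_d$ depends on them only through $X_w$, so that~\eqref{eq:Bw} applies.

Suppose that a directional Markov blanket $M$ exists.
We have $d\not\perp s\mid S_1\cup E$ and $d\not\perp w\mid S_2\cup E$, so $M$ contains neither $s$ nor $w$ by~\eqref{eq:nearest}.
Give uniform kernels to all the free vertices except $c$, and note that
\[
\bbP(X_d=1\mid x_c,x_w)=5/16+\chi(x_c)/8+\chi(x_w)/4 .
\]
If $c\notin M$, let $X_c=\chi(X_b)$.
If $c\in M$, let $X_c=\chi(X_b)+\chi(X_w)$ modulo $2$, so that $\chi(X_w)=\chi(X_b)$ when $X_c=0$.
In both cases $X_b$ and $X_d$ are dependent given $X_{M\cup E}$, and they remain so for nearby positive kernels of $c$.
Hence $M$ is not a separator, a contradiction.
\end{proof}

\section{Approximate separators}
\label{sec:stab}

Property~\eqref{eq:nearest} says nothing about a set that leaves a small dependence between $B$ and $D$, even when the distribution is faithful.
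We now give a quantitative form of it for Gaussian distributions.
Let $\rho(B,D\mid Z)$ be the largest correlation, given $X_Z$, between a linear function of $X_B$ and a linear function of $X_D$.

Let $A$ be any matrix of full column rank, and let $\mathcal I$ be a set of $m$ positions $(f,v)$ in it.
The typical choice is the set of positions in the scopes that meet $B$, pivots included.
For the distribution defined by $A$, let
\[
\nu_v^2=\Var(X_v),\qquad\gamma=\min_{(f,v)\in\mathcal I}\Var(X_v\mid X_{V\setminus\{v\}})/\nu_v^2 .
\]
Given $0<\sigma\le1/(2m)$, let $\mathcal A$ be the box of matrices obtained from $A$ by changing each entry $(f,v)\in\mathcal I$ by at most $\sigma/\nu_v$.

\begin{theo}\label{theo:stab}
There is an absolute constant $c_0$ with the following property.
Let $(f,b)$ and $(f,w)$ be in $\mathcal I$, with $b\in B$ and $w\notin Y$.
Let $S$ be any subset of $V\setminus(Y\cup\{w\})$, and $Z=S\cup E$.
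Then
\begin{equation}\label{eq:stabmax}
\max_{\mathcal A}\ \kappa_f(Y)\,\rho(w,D\mid Z)\le\frac{c_0}{\gamma\sigma^2}\,\max_{\mathcal A}\ \rho(B,D\mid Z).
\end{equation}
Moreover, for $0<\tau<1$, a matrix drawn uniformly in $\mathcal A$ satisfies, with probability at least $1-\tau$,
\begin{equation}\label{eq:stabrandom}
\kappa_f(Y)\,\rho(w,D\mid Z)\le\frac{c_0}{\gamma\sigma^2\tau^2}\,\rho(B,D\mid Z).
\end{equation}
\end{theo}

\noindent Every vertex $w$ of the directional Markov blanket lies in the scope of an active row that meets $B$.
With the typical choice of $\mathcal I$, the theorem thus applies to each of them outside $S$.
The bounds involve neither $|V|$ nor $|S|$.
In~\eqref{eq:stabrandom}, the set $S$ is chosen before the draw.

\begin{proof}
All the constants hidden in $O(\cdot)$ are absolute.
By the Cauchy--Schwarz inequality, $|x_v|\le\nu_v\|Ax\|$.
Hence $\|A'x-Ax\|\le m\sigma\|Ax\|\le\frac12\|Ax\|$ for all $A'\in\mathcal A$.
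Each $A'$ therefore has full column rank, and its conditional covariance matrices lie between $4/9$ and $4$ times those of $A$ in the semidefinite order.

Freeze all the entries except $(f,b)$ and $(f,w)$.
This leaves a rectangle $\mathcal R\subseteq\mathcal A$.
Let $r=\max_{\mathcal R}\rho(B,D\mid Z)$ and $R=r/(\gamma\sigma^2)$.
We claim that
\begin{equation}\label{eq:rect}
\kappa_f(Y)\,\rho(w,D\mid Z)=O(R)\qquad\text{at every point of }\mathcal R,
\end{equation}
which implies~\eqref{eq:stabmax}.

Apply Lemma~\ref{lem:update} at an arbitrary point of $\mathcal R$, and let $\beta_0=e_b/|e_b|$ and $\omega=e_w/|e_w|$.
For $v\in\{b,w\}$ we have $\frac23\sqrt\gamma\,\nu_v\le|e_v|\le2\nu_v$.
The points of $\mathcal R$ thus correspond to $\xi=t\beta_0+t'\omega$, where $(t,t')$ ranges over a rectangle that contains the origin and has sides between $\frac43\sigma\sqrt\gamma$ and $4\sigma\le1$.
On this rectangle, $|\xi|\le2$ and $\Delta(\xi)\le13$.

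Let $\beta$ and $\delta$ be supported on $B$ and $D$ respectively, with $|\beta|=|\delta|=1$.
Let $p(t,t')$ be the right-hand side of~\eqref{eq:update}, a polynomial of degree at most two.
Conditional variances change by a factor at most $9$ within $\mathcal A$, so
\begin{equation}\label{eq:pbound}
|p(t,t')|\le117\,\rho_\xi(B,D\mid Z)\le117\,r,
\end{equation}
where $\rho_\xi$ refers to the modified matrix.
The rectangle contains a square of side $\frac23\sigma\sqrt\gamma$ with a corner at the origin.
After rescaling this square, the equivalence of norms on quadratic polynomials shows that the coefficients of $p$ are $O(R)$.
Reading~\eqref{eq:update} degree by degree, we find that $\ip{\beta}{\delta}$, then the coefficients of $\lambda$, and then those of $\mu$ are $O(R)$.
This holds for all such $\beta$ and $\delta$.

For $\beta=\beta_0$, we have $\lambda(\beta_0)=\ip{a}{\beta_0}\ip{\beta_0}{\delta}+\ip{a}{\delta}$, which gives the first of the estimates
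\begin{equation}\label{eq:three}
\ip{a}{\delta}=O(R),\qquad\ip{a}{\beta}\ip{\omega}{\delta}=O(R),\qquad k\ip{\omega}{\delta}=O(R).
\end{equation}
The second then follows from $\lambda(\omega)=O(R)$.
For the third, take $\beta=\beta_0$ and $\xi=\beta_0\pm\omega$, with the sign chosen so that $\ip{\xi}{\beta_0}\ge1$.
Then $\mu(\xi)=O(R)$ gives $k\ip{\xi}{\delta}=O(R)$, and $\ip{\xi}{\delta}=\pm\ip{\omega}{\delta}+O(R)$.

If $r>1/2$, then $R\geq1$ and~\eqref{eq:rect} is trivial.
Suppose that $r\le1/2$.
Let $\alpha_B$, $\alpha_D$ and $\alpha$ be the lengths of the projections of $a$, for the form $\ip{\cdot}{\cdot}$, onto the vectors supported on $B$, on $D$ and on $B\cup D$.
All three are at most $1$.
For $y$ supported on $B$ and $y'$ supported on $D$, we have $|y+y'|^2\ge\frac12(|y|^2+|y'|^2)$, and hence $\alpha^2\le2(\alpha_B^2+\alpha_D^2)$.
Therefore
\[
\kappa_f(Y)\le\kappa_f(B\cup D\cup Z)=k+\alpha^2\le k+2\alpha_B+2\alpha_D .
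\]
Multiplying by $\rho(w,D\mid Z)=\max_\delta\ip{\omega}{\delta}$ and using~\eqref{eq:three} proves~\eqref{eq:rect}.

It remains to prove~\eqref{eq:stabrandom}, and it suffices to do so conditionally on the frozen entries.
If $r=0$, both sides vanish by~\eqref{eq:rect}.
Otherwise, take as origin a point of $\mathcal R$ where the maximum $r$ is attained, and choose $\beta$ and $\delta$ such that $p(0,0)=r$.
We use the inequality of \citet{BG}: if $p$ has degree at most $\ell$, and $\Omega$ is a measurable subset of relative volume $\phi>0$ of a convex body in $\bbR^n$, then the supremum of $|p|$ on the body is at most $(4n/\phi)^\ell\sup_\Omega|p|$.
Take $n=\ell=2$, and let $\Omega$ be the part of the rectangle where $\rho_\xi(B,D\mid Z)\le hr$.
By~\eqref{eq:pbound}, its relative area satisfies $\phi^2\le64\cdot117\,h$.
For $h=\tau^2/(64\cdot117)$, we obtain $r\le\rho_\xi(B,D\mid Z)/h$ with probability at least $1-\tau$.
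Together with~\eqref{eq:rect}, this gives~\eqref{eq:stabrandom}.
\end{proof}

\begin{rem}
The dependence of~\eqref{eq:stabmax} on $\kappa_f(Y)$ and $\sigma$ is optimal up to a constant factor.
Let $X_b$, $X_w$ and the noises be independent standard Gaussian variables, let $0<t\le1$, and
\[
X_c=\theta_1X_b+\theta_2X_w+\varepsilon_c,\qquad X_y=tX_c+\varepsilon_y,\qquad X_d=X_w+\varepsilon_d .
\]
Take $E=\{y\}$ and $S=\emptyset$, and perturb $\theta_1$ and $\theta_2$ around $0$.
At $\theta=0$, we have $\gamma=1/2$, $\kappa_c(Y)=t^2/(1+t^2)$ and $\rho(w,d\mid y)=1/\sqrt2$.
On the other hand, $\Cov(X_b,X_d\mid X_y)=-t^2\theta_1\theta_2/\Var(X_y)$, so that $\rho(b,d\mid y)=O(t^2\sigma^2)$ on the whole box.
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem[Boeken et~al.(2024)]{BFM}
P.~Boeken, P.~Forr\'e and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

\bibitem[Boutilier et~al.(1996)]{BFGK}
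C.~Boutilier, N.~Friedman, M.~Goldszmidt and D.~Koller. Context-specific independence in Bayesian networks. In \emph{Proc. UAI}, 1996.

\bibitem[Brudnyi and Ganzburg(1973)]{BG}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestija}, 7:345--356, 1973.

\bibitem[Cohen and Parmentier(2019)]{CP}
V.~Cohen and A.~Parmentier. Two generalizations of Markov blankets. arXiv:1903.03538, 2019.

\bibitem[de~Luna et~al.(2011)]{LWR}
X.~de~Luna, I.~Waernbaum and T.~S. Richardson. Covariate selection for the nonparametric estimation of an average treatment effect. \emph{Biometrika}, 98:861--875, 2011.

\bibitem[Guo et~al.(2022)]{GLZ}
F.~R. Guo, A.~R. Lundborg and Q.~Zhao. Confounder selection: objectives and approaches. arXiv:2208.13871, 2022.

\bibitem[Koller and Friedman(2009)]{KF}
D.~Koller and N.~Friedman. \emph{Probabilistic Graphical Models}. MIT Press, 2009.

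\bibitem[Lauritzen et~al.(1990)]{LDLL}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.

\bibitem[Lee et~al.(2026)]{LKP}
L.~K. Lee, R.~Krishnamoorthy and N.~Piatkowski. High-order Markov blanket discovery via a $k$-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

\bibitem[Meek(1995)]{Meek}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Proc. UAI}, 1995.

\bibitem[Pearl(1988)]{Pearl}
J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem[Shachter(1986)]{Shachter}
R.~D. Shachter. Evaluating influence diagrams. \emph{Operations Research}, 34:871--882, 1986.

\bibitem[Smucler et~al.(2020)]{SSR}
E.~Smucler, F.~Sapienza and A.~Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. arXiv:2004.10521, 2020.

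\bibitem[Spielman and Teng(2004)]{ST}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem[Spirtes et~al.(1993)]{SGS}
P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. Springer, 1993.

\bibitem[Tian et~al.(1998)]{TPP}
J.~Tian, A.~Paz and J.~Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

\bibitem[Uhler et~al.(2013)]{URBY}
C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41:436--463, 2013.

\bibitem[van~der Zander and Li\'skiewicz(2019)]{ZL}
B.~van~der Zander and M.~Li\'skiewicz. Finding minimal d-separators in linear time and applications. In \emph{Proc. UAI 2019}, PMLR 115:637--647.

\bibitem[van~der Zander et~al.(2015)]{ZTL}
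B.~van~der Zander, J.~Textor and M.~Li\'skiewicz. Efficiently finding conditional instruments for causal inference. In \emph{Proc. IJCAI}, 2015.

\bibitem[Xiang(2026)]{Xiang}
H.~Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.

\end{thebibliography}

\end{document}
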